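# The Complexity of Minimizing Regret against Positional Adversaries in Discounted-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in discounted-sum games in which the environment (Adam) follows an unknown pure positional strategy, so that the controller (Eve) learns his choices as she plays. For a fixed discount factor, both the existence of a regret-free strategy and the regret threshold problem were known to lie between coNP and PSPACE. We close both gaps and also settle the case in which Eve may randomize. The regret-free problem is coNP-complete. The threshold problem is PSPACE-complete for pure strategies of Eve and EXPTIME-complete for randomized ones. The last two lower bounds hold even for approximation within an additive constant. Weights are written in binary throughout. All lower bounds hold for every fixed rational discount factor, and all upper bounds hold when the discount factor is part of the input.

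## 1 Introduction

In a discounted-sum game, a controller (Eve) and its environment (Adam) move a token along the edges of a weighted graph, and Eve earns the discounted sum of the weights. The classical question is how much she can guarantee against a hostile Adam. If he is unknown rather than hostile, a more informative measure is her *regret*. This is the largest difference between what she could have earned had she known his strategy and what she does earn.

We consider the case in which Adam's strategy is *positional*: before the play starts, he fixes one outgoing edge at each of his vertices. The first visit to such a vertex reveals his choice for good. Minimizing regret then means exploring an unknown deterministic system optimally, given only the possible successors of each vertex. Eve must decide where to look, and when.

**Example 1 (Waiting and tossing coins).** Let the discount factor be $\lambda=3/4$. At the initial vertex Eve can take a self-loop or move to a vertex of Adam, both with weight $0$. Adam then ends the game with an edge of weight $+1$ or $-1$. With hindsight, Eve earns $\lambda$ in the first case and $0$ in the second. If she moves after $t$ loops, her regret is $\max\{\lambda-\lambda^{t+1},\lambda^{t+1}\}$. Her best pure strategy thus waits twice and has regret $27/64$. If she tosses a fair coin to decide between moving at once and looping forever, her regret is only $24/64$.

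**Previous works.** Hunter, Pérez and Raskin studied regret against positional adversaries for mean-payoff and other undiscounted measures [7], and then for discounted sum [8]. For fixed $\lambda$, they proved that the regret-free and threshold problems are coNP-hard and in PSPACE. For $\lambda$ in the input, their appendix shows that the threshold problem is PSPACE-hard and in EXPSPACE. Cadilhac, Pérez and van den Bogaard [2] later improved the bounds for an unrestricted Adam. To our knowledge, the positional bounds have not changed since [8]. These works consider only pure strategies of Eve.

**Contributions.** Table 1 summarizes our results.

| | Known [8] | This paper |
|---|---|---|
| regret-free | coNP-hard, in PSPACE | **coNP-complete** (Thm. 1) |
| threshold, pure Eve | fixed $\lambda$: coNP-hard, in PSPACE; input $\lambda$: PSPACE-hard, in EXPSPACE | **PSPACE-complete** (Thm. 2) |
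| threshold, randomized Eve | not considered | **EXPTIME-complete** (Thm. 3) |

*Table 1: Regret against pure positional strategies of Adam, with weights in binary. The new entries hold both for every fixed $\lambda$ and for $\lambda$ in the input.*

The two gaps of [8] close at opposite ends. Although the regret-free problem is a game with polynomially many alternations, discounting removes every real choice from it. At each stage there is at most one informative vertex that Eve can head for.

For positive thresholds the difficulty comes from the benchmark. Adam chooses independently at different vertices. We show that the best-response value can nevertheless be made large only when many of these choices agree. Regret can therefore simulate games in which Eve queries a hidden bit string.

With randomization, Eve can also commit to values and prove her commitments later. This yields an unconditional lower bound: no polynomial-time algorithm approximates the optimal randomized regret within an additive constant.

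**Other related works.** The competitive ratio of deterministic travel in an unknown graph is PSPACE-complete [11]. Hidden environments also make qualitative problems PSPACE-hard in multi-environment Markov decision processes [14]. Minimax regret has been studied for uncertain Markov decision processes under other assumptions on the uncertainty and the policies [12, 15]. When the choices of the environment are independent, the optimal *worst-case* discounted value is computable in polynomial time [13], so our lower bounds are due to the regret criterion.

We borrow the following tools.

- The knowledge arena, and the observation that Adam eventually stops lowering the benchmark, are from [8].
- The use of PosSLP to handle long waiting times is from [2].
- Our linear program is a folded version of the sequence form [9].
- EXPTIME-hardness is known for the exact value of succinct matrix games [4, 5], and for the approximate value of refereed games with two adaptive players [3]. Our Adam is not adaptive and we need a gap, so we start instead from the space-efficient verifier of Goldwasser, Kalai and Rothblum [6].

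**Structure of the paper.** Section 2 gives the definitions. Section 3 treats regret-free strategies. Sections 4 and 5 treat the threshold problem for pure and for randomized strategies. Two constructions are deferred to the appendix.

## 2 Preliminaries

A *weighted arena* $G=(V,V_\exists,E,w,v_I)$ is a finite directed graph without dead ends, with rational edge weights $w$ and an initial vertex $v_I$. The vertices in $V_\exists$ belong to Eve and the others to Adam. The discount factor $\lambda\in(0,1)$ is rational. All numbers are written in binary.

A *play* is an infinite path, and the *length* of a path is its number of edges. The value of a finite or infinite path $v_0v_1\cdots$ is $\mathrm{Val}=\sum_i\lambda^iw(v_i,v_{i+1})$. We say that the edge $(v_i,v_{i+1})$ is taken at time $i$.

A *pure* strategy of Eve maps each finite path ending in $V_\exists$ to a successor of its last vertex. A *randomized* strategy maps it to a distribution on successors. A *positional* strategy of Adam maps each of his vertices to one successor. The letter $\tau$ always denotes such a strategy. We write $\mathrm{Val}(\sigma,\tau)$ for the expected value of the resulting play from $v_I$.

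In a finite discounted-sum game, both players have positional strategies that are optimal from all vertices [16]. If one player controls all vertices, the values are computable in polynomial time by linear programming.

**Best responses.** Let $B_\tau(x)$ be the largest value of a play from $x$ consistent with $\tau$. Then

$$B_\tau(x)=\max_y\,\{w(x,y)+\lambda B_\tau(y)\},\tag{1}$$

where $y$ ranges over all successors of $x$ if $x\in V_\exists$, and $y=\tau(x)$ otherwise. An edge $(x,y)$ is *$\tau$-tight* if $B_\tau(x)=w(x,y)+\lambda B_\tau(y)$. By telescoping, a play from $x$ consistent with $\tau$ has value $B_\tau(x)$ if and only if all its edges are $\tau$-tight.

**Regret.** The regret of a strategy $\sigma$ of Eve is

$$\mathrm{reg}(\sigma)=\max_\tau\,\big(B_\tau(v_I)-\mathrm{Val}(\sigma,\tau)\big).$$

Let $\mathrm{Reg}(G)$ be its minimum over pure strategies, and $\mathrm{Reg}_{\rm rnd}(G)$ its minimum over randomized ones. Both minima exist, because the strategy spaces are compact in the product topology and $\mathrm{reg}$ is continuous.

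The *regret-free problem* asks whether the regret value is $0$. The *threshold problem* asks whether it is below a given rational $r$, strictly or non-strictly. The *$\varepsilon$-gap problem* asks whether it is at most $r$, under the promise that it is either at most $r$ or greater than $r+\varepsilon$.

**Knowledge.** A *knowledge* $K$ is a partial positional strategy of Adam. His vertices in the domain of $K$ are *known*, and his other vertices are *open*. We write $\tau\supseteq K$ if $\tau$ extends $K$, and $K[z\mapsto y]$ for $K$ extended with one more choice.

The *knowledge arena* $\hat G$ has vertices $(x,K)$ and starts at $(v_I,\emptyset)$. Eve moves as in $G$. At a known vertex Adam must follow $K$. At an open vertex $z$ he picks any successor $y$, and the knowledge becomes $K[z\mapsto y]$. The plays of $\hat G$ correspond to the plays of $G$ that are consistent with some $\tau$.

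## 3 Playing without regret

**Theorem 1.** *Deciding if $\mathrm{Reg}(G)=0$ is in coNP, even if $\lambda$ is part of the input, and is coNP-hard for every fixed $\lambda$. Moreover, $\mathrm{Reg}(G)=0$ if and only if $\mathrm{Reg}_{\rm rnd}(G)=0$.*

The lower bound is [8, Theorem 5]. For the last claim, suppose a randomized strategy has regret $0$. Against each $\tau$, every prefix of positive probability uses only $\tau$-tight edges. Always choosing a move from the support therefore gives a pure strategy with regret $0$.

It remains to prove the upper bound. The obstacle is that several moves may be optimal against all strategies of Adam while only some of them are right.

**Example 2.** Let $\lambda=1/2$, and let Adam's vertex $v$ end the game with weight $0$ or $8$. From $v_I$, Eve can reach $v$ by a path of three edges of weight $0$. She can also move with weight $0$ to her vertex $x$. From $x$ she can end the game with weight $0$ or go to $v$ with weight $-2$. Both moves at $v_I$ have best-response value $B_\tau(v)/8$ for every $\tau$. The first is regret-free, but after the second Eve has to guess.

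**Solvable vertices.** Fix a knowledge $K$, and view $B(x)$ as the function $\tau\mapsto B_\tau(x)$ on the strategies $\tau\supseteq K$. A vertex $x$ is *constant* under $K$ if $B(x)$ is constant. It is *solvable* under $K$ if one pure strategy of Eve earns $B_\tau(x)$ from $x$ against every $\tau\supseteq K$. An edge is *$K$-tight* if it is $\tau$-tight for every $\tau\supseteq K$. We must decide whether $v_I$ is solvable under $\emptyset$.

**Lemma 1.**

(a) *A vertex that is solvable under $K$ is solvable under every $K'\supseteq K$.*

(b) *A constant vertex is solvable.*

(c) *A vertex of Eve is solvable if and only if it has a $K$-tight edge to a solvable vertex. A known vertex $x$ is solvable if and only if $K(x)$ is.*

(d) *An open vertex $z$ is solvable under $K$ if and only if each successor $y$ is solvable under $K[z\mapsto y]$.*

*Proof.* Item (a) is immediate, and (c) and (d) follow by considering the first move. For (b), take optimal positional strategies $\sigma,\tau$ in the zero-sum game in which Adam must follow $K$. Then $\sigma$ guarantees $B_\tau(x)$, which is the constant value of $B(x)$. ∎

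**Active and idle vertices.** Discounting implies that a change in one of Adam's choices is felt most strongly at the vertex where it is made.

**Lemma 2.** *If $\tau$ and $\tau'$ differ only at $z$, then for all $x\ne z$,*

$$|B_\tau(x)-B_{\tau'}(x)|\le\lambda\,|B_\tau(z)-B_{\tau'}(z)|.$$

*Proof.* Let $d(x)=|B_\tau(x)-B_{\tau'}(x)|$. For $x\neq z$, equation (1) has the same form for $\tau$ and $\tau'$, so $d(x)\le\lambda\max_yd(y)$. Hence the maximum of $d$ is attained at $z$. ∎

An open vertex $z$ is *idle* under $K$ if $B(z)$ does not depend on $\tau(z)$, and *active* otherwise. If $z$ is idle, then by Lemma 2 no function $B(x)$ depends on $\tau(z)$. In particular, every edge leaving $z$ is $K$-tight.

Two non-constant vertices $x,y$ are *equivalent* under $K$ if $B(y)=\alpha B(x)+\beta$ for some constants $\alpha>0$ and $\beta$.

**Lemma 3.** *Each equivalence class contains at most one active vertex $v$. Every other vertex $x$ in the class of $v$ satisfies $B(x)=\alpha B(v)+\beta$ with $\alpha\le\lambda$.*

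*Proof.* Take $\tau,\tau'\supseteq K$ that differ only at $v$ and give different values to $v$. Lemma 2 gives $\alpha\le\lambda$. If $x$ were active too, we would also have $1/\alpha\le\lambda$. ∎

The *safe edges* under $K$ are the $K$-tight edges leaving Eve's vertices, the edges $(x,K(x))$, and all edges leaving idle vertices. They are all $K$-tight.

Let $\mathrm{osc}(x)=\max B(x)-\min B(x)$. If $(x,y)$ is safe and $x$ is not constant, then $y$ is equivalent to $x$ and $\mathrm{osc}(y)=\mathrm{osc}(x)/\lambda$. Hence no cycle of safe edges is reachable from a non-constant vertex along safe edges.

We say that Eve *forces* $v$ from $x$ if she wins the game of reaching $v$ from $x$ in the graph of safe edges. In this game she loses at any other dead end.

The next lemma lets Eve forget what she knows about an idle vertex.

**Lemma 4.** *Let $z$ be idle under $K$ and let $y$ be a successor of $z$. Let $x$ be a vertex with $B(z)=\alpha B(x)+\beta$ under $K$, where $0<\alpha<1$. If $x$ is solvable under $K[z\mapsto y]$, then it is solvable under $K$.*

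*Proof.* Eve follows her strategy for $K[z\mapsto y]$ until the play first reaches $z$. Against $\tau\supseteq K$, this part of the play is the same as against the strategy obtained by redirecting $\tau(z)$ to $y$. The two strategies give the same value to every vertex, so all edges taken are $\tau$-tight. If $z$ is never reached, we are done.

Suppose $z$ is reached by a path $h$ of length $j$. Let $K'$ extend $K$ with Adam's moves along $h$. Every $\tau\supseteq K'$ produces $h$, so under $K'$ we have

$$B(x)=\mathrm{Val}(h)+\lambda^jB(z).$$

Together with $B(z)=\alpha B(x)+\beta$ and $\alpha\lambda^j<1$, this shows that $z$ is constant under $K'$. Eve now switches to the strategy of Lemma 1(b). ∎

**Lemma 5.** *A non-constant vertex $x$ is solvable under $K$ if and only if its class contains an active vertex $v$, this vertex is solvable under $K$, and Eve forces $v$ from $x$.*

*Proof.* If the conditions hold, Eve reaches $v$ along $K$-tight edges and then plays her strategy for $v$.

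For the converse, we use induction on the vertices of the class in decreasing order of $\mathrm{osc}$. Let $x$ be solvable.

- If $x$ is active, take $v=x$.
- If $x$ belongs to Eve or is known, Lemma 1(c) gives a safe edge to a solvable vertex. The induction hypothesis applies to that vertex.
- If $x$ is idle, each successor $y$ is solvable under $K[x\mapsto y]$ by Lemma 1(d). Since $B(x)=\lambda B(y)+w(x,y)$, Lemma 4 shows that $y$ is solvable under $K$. By induction, Eve forces a solvable active vertex of the class from each $y$. By Lemma 3, it is the same vertex for all $y$. ∎

It follows that an idle vertex can be fixed in advance without losing a counterexample.

**Lemma 6.** *Let $z$ be idle and equivalent to $x$ under $K$. If $x$ is solvable under $K[z\mapsto y]$ for every successor $y$ of $z$, then $x$ is solvable under $K$.*

*Proof.* No value depends on $\tau(z)$. So passing from $K$ to $K[z\mapsto y]$ changes neither the classes nor the set of active vertices. The safe edges are also unchanged, except that $z$ keeps only $(z,y)$.

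By Lemmas 3 and 5, the class of $x$ has a unique active vertex $v$. Under every $K[z\mapsto y]$, this vertex is solvable and Eve forces it from $x$. Lemma 3 gives $B(z)=\alpha B(v)+\beta$ with $\alpha\le\lambda$, so $v$ is solvable under $K$ by Lemma 4.

Suppose Eve did not force $v$ from $x$ under $K$. Then Adam would win this reachability game with a positional strategy. If that strategy picks $y$ at $z$, it also wins under $K[z\mapsto y]$, a contradiction. Lemma 5 concludes the proof. ∎

**Deciding 0-regret.**

*Proof of Theorem 1.* The following nondeterministic procedure takes a pair $(x,K)$.

1. Guess a knowledge $K'\supseteq K$.
2. For each edge $e$ leaving a vertex of Eve, guess $\tau_e\supseteq K'$, and delete $e$ if it is not $\tau_e$-tight. At known vertices keep only the edge given by $K'$. At open vertices keep no edge.
3. If a cycle, or two distinct open vertices, can be reached from $x$, reject. Otherwise, if no open vertex can be reached, accept.
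4. Let $v$ be the only reachable open vertex. Guess a successor $y$ and continue with $(y,K'[v\mapsto y])$.

There are at most $|V|+1$ rounds, and each solves polynomially many one-player games. So the procedure runs in polynomial time. We claim that it has an accepting run if and only if $x$ is not solvable under $K$.

Suppose $x$ is solvable under $K$, and hence under $K'$. By Lemma 1(c), there is a path of undeleted edges from $x$ that is infinite or ends in a solvable open vertex. The procedure thus rejects or, by Lemma 1(d), continues with a solvable pair. It never accepts.

Now suppose $x$ is not solvable. Choose $K'\supseteq K$ maximal such that $x$ is not solvable under $K'$. Choose the $\tau_e$ so that exactly the edges of Eve that are not $K'$-tight are deleted. By Lemma 1(b), $x$ is not constant. All remaining edges are safe, so no cycle is reachable and every reachable vertex is equivalent to $x$.

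No reachable open vertex is idle, by Lemma 6 and the maximality of $K'$. By Lemma 3, at most one open vertex $v$ is therefore reachable. If there is none, the procedure accepts. Otherwise $v$ is not solvable under $K'$, since $x$ would then be solvable by Lemma 1(c). Lemma 1(d) provides a successor $y$ that is not solvable under $K'[v\mapsto y]$. We conclude by induction on the number of open vertices. ∎

## 4 Regret of pure strategies of Eve

**Theorem 2.** *The threshold problem for $\mathrm{Reg}(G)$ is in PSPACE, even if $\lambda$ is part of the input. For every fixed $\lambda$ and $\varepsilon>0$, the $\varepsilon$-gap problem is PSPACE-hard, and so is the threshold problem.*

**Deciding $r$-regret.** Let $n=|V|$ and $\lambda=p/q$. After scaling, the weights are integers of absolute value at most $W\geq 1$. Put

$$b(K)=\max_{\tau\supseteq K}B_\tau(v_I).$$

This is the value of the one-player game in which Eve also controls the open vertices, so it is computable in polynomial time.

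For a play $\pi$ of $\hat G$, let $K(\pi)$ be its final knowledge, and call $b(K(\pi))-\mathrm{Val}(\pi)$ its *loss*. A play $\pi$ consistent with $\sigma$ is the outcome of $\sigma$ against exactly the strategies $\tau\supseteq K(\pi)$. Hence $\mathrm{reg}(\sigma)$ is the largest loss of a play consistent with $\sigma$.

Each $b(K)$ is the value of a lasso with at most $n$ edges, so its denominator is at most $q^n$. Distinct values of $b$ thus differ by at least $\delta=q^{-2n}$. Since $\lambda\le1-1/q$, we can compute an integer $T$ with polynomially many bits such that

$$2W\lambda^T/(1-\lambda)<\delta .$$

A *phase* of a play starts at time $0$ or just after a move from an open vertex. It lasts until an open vertex is reached. Within a phase, Eve alone determines the path.

**Lemma 7.** *Eve has a regret-minimizing pure strategy under which every finite phase has length at most $T+n$.*

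*Proof.* Call a move of Adam in $\hat G$ *neutral* if it does not change $b(K)$. He always has one, given by a strategy $\tau$ that attains $b(K)$. Consider the zero-sum discounted game on $\hat G$ in which he may make only neutral moves. Let $a(x,K)$ be its values, and let $\sigma^\circ$ be a positional strategy of Eve that is optimal from all vertices.

Take a path $h$ of length $T$ ending in $(x,K)$, and put

$$\Lambda=b(K)-\mathrm{Val}(h)-\lambda^Ta(x,K).$$

However Eve continues, Adam can cause a loss of at least $\Lambda$ by neutral moves. Suppose she continues with $\sigma^\circ$. If all his later moves are neutral, the loss is at most $\Lambda$. If one is not, $b$ drops by at least $\delta$. The loss is then less than $\Lambda$, by the choice of $T$.

So switching to $\sigma^\circ$ at time $T$ never increases the regret. After the switch, a phase that repeats a vertex is infinite. ∎

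*Proof of the upper bound in Theorem 2.* Consider the following finite game, starting at $(v_I,\emptyset)$. At $(x,K)$, only paths that follow $K$ and never leave an open vertex are allowed. Eve has two kinds of moves.

- She may stop, if there is an infinite allowed path from $x$. The play is completed with the best such path.
- She may name an open vertex $v$ and a length $\ell\le T+n$, if there is an allowed path of length $\ell$ from $x$ to $v$. The play is extended with the best such path. Adam picks a successor $y$ of $v$, and the game continues at $(y,K[v\mapsto y])$.

Replacing a phase by a better one with the same length and endpoints does not affect later times or knowledge. By Lemma 7, the least loss that Eve can guarantee in this game is therefore $\mathrm{Reg}(G)$.

The game has at most $n+1$ rounds, and each move has polynomially many bits. It suffices to compare the loss of a finished play with $r$ in polynomial space. Let $P_\ell(x,y)$ be the best value of an allowed path of length $\ell$ from $x$ to $y$, or $-\infty$ if there is none. Then

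$$P_{\ell+\ell'}(x,y)=\max_m\,\{P_\ell(x,m)+\lambda^\ell P_{\ell'}(m,y)\}.$$

By repeated squaring, the loss is computed with polynomially many arithmetic operations and comparisons. Represent each rational by two integer straight-line programs. Each comparison is then an instance of PosSLP, the problem of deciding if such a program has a positive output. This problem is in PSPACE [1]. ∎

**Lower bounds.** A *query game* $Q$ is a rooted acyclic graph together with a secret $\xi\in\{0,1\}^m$. Each leaf has a rational payoff, and each inner node is a *choice* or a *test*. At a choice, Eve picks an outgoing edge. A test names a bit $i$ and has two outgoing edges, labelled $0$ and $1$, which may have the same target. The play follows the edge labelled $\xi_i$. Eve sees the edges taken, but not $\xi$ itself.

Let $u(\sigma,\xi)$ be her expected payoff. Put $\mathrm{val}(Q)=\max_\sigma\min_\xi u(\sigma,\xi)$ over pure strategies, and define $\mathrm{val}_{\rm rnd}(Q)$ in the same way over randomized ones.

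Different tests of the same bit give the same answer, whereas Adam's choices at different vertices are independent. The next lemma removes this difference.

**Lemma 8.** *Fix $\lambda$. From a query game $Q$ one can compute, in polynomial time, an arena $G$ and a rational $R$ such that*

$$\mathrm{Reg}(G)=R-\mathrm{val}(Q)\qquad\text{and}\qquad\mathrm{Reg}_{\rm rnd}(G)=R-\mathrm{val}_{\rm rnd}(Q).$$

The proof is in Appendix A. Each test is replaced by two vertices of Adam, called switches. An alternative play, the *audit*, passes through the switches and earns $R$ only if their settings are compatible with one secret. Eve cannot afford to attempt the audit herself, but it is available to her with hindsight.

*Proof of the lower bound in Theorem 2.* Take a formula $\exists x_1\forall y_1\cdots\exists x_k\forall y_k\,\varphi$ with $\varphi$ in conjunctive normal form. The secret consists of bits $y_1,\dots,y_k$ and a bit $c_\ell$ for each literal $\ell$.

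In round $i$, Eve first selects one of the literals $x_i,\neg x_i$. Then $y_i$ is tested, which selects one of $y_i,\neg y_i$. Right after a literal $\ell$ is selected, $c_\ell$ is tested, and the game ends with payoff $1$ if $c_\ell=1$. After round $k$, the clauses are tested one by one. The payoff is $0$ if some clause has $c_\ell=1$ for all its literals, and $1$ otherwise.

If the formula is true, Eve follows a winning strategy for it. Either she gets $1$ early, or every clause contains a selected literal $\ell$ with $c_\ell=0$. So $\mathrm{val}(Q)=1$.

If the formula is false, fix a pure strategy of Eve. Run it against the universal player's winning strategy, answering $0$ to each test of a bit $c_\ell$ during the $k$ rounds. This yields an assignment that falsifies $\varphi$. Set the bits $y_i$ according to it, and set $c_\ell=1$ exactly for the false literals. This secret produces the same $k$ rounds, followed by payoff $0$. So $\mathrm{val}(Q)=0$.

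By Lemma 8, $\mathrm{Reg}(G)$ is $R-1$ or $R$ accordingly. Scaling the weights makes the gap larger than $\varepsilon$. ∎

## 5 Regret of randomized strategies of Eve

**Theorem 3.** *The value $\mathrm{Reg}_{\rm rnd}(G)$ is rational and is computable in exponential time, even if $\lambda$ is part of the input. It is attained by a strategy that depends only on the current vertex and knowledge. For every fixed $\lambda$ and $\varepsilon>0$, the $\varepsilon$-gap problem is EXPTIME-hard, and so is the threshold problem.*

**Deciding $r$-regret.**

*Proof of the upper bound.* For a path $h$ of $\hat G$ from the initial vertex, let $\sigma[h]$ be the product of the probabilities that $\sigma$ gives to Eve's moves on $h$. For an edge $e$ of $\hat G$, let $K_e$ be the knowledge at its target, and put

$$f(e)=\sum_h\lambda^{|h|}\sigma[he].$$

Here $h$ ranges over the paths ending at the source of $e$, and $|h|$ is the length of $h$.

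All of Adam's moves on $he$ are recorded in $K_e$. So against $\tau$, the path $he$ has probability $\sigma[he]$ if $\tau\supseteq K_e$, and $0$ otherwise. Hence $f(e)\le1/(1-\lambda)$ and

$$\mathrm{Val}(\sigma,\tau)=\sum_{e\,:\,K_e\subseteq\tau}w(e)f(e).\tag{2}$$

For a vertex $s$ of $\hat G$, put $m(s)=[s\text{ is initial}]+\lambda\sum_{e\text{ enters }s}f(e)$. Then

$$\sum_{e\text{ leaves }s}f(e)=m(s)\ \text{ if $s$ is Eve's},\qquad f(e)=m(s)\ \text{ if $e$ leaves Adam's vertex $s$}.\tag{3}$$

Conversely, let $f\ge0$ satisfy (3). Let $\sigma_f$ take the edge $e$ at $s$ with probability $f(e)/m(s)$, and play arbitrarily at $s$ if $m(s)=0$. Fix $\tau$ and consider the vertices $(x,K)$ with $K\subseteq\tau$. Every edge that enters one of them also starts in one of them. On these vertices $m$ therefore satisfies

$$m=\mathbf 1_{\rm init}+\lambda M^{\top}m,$$

where $M$ is the stochastic matrix induced by $\sigma_f$ and $\tau$. This system has a unique solution. As $\tau$ was arbitrary, $f$ is the function associated with $\sigma_f$.

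Thus $\mathrm{Reg}_{\rm rnd}(G)$ is the least $r$ for which some $f\ge0$ satisfies (3) and, for every $\tau$, makes the right-hand side of (2) at least $B_\tau(v_I)-r$. This is a rational linear program of exponential size. ∎

**Lower bounds.** We first show that query games simulate matrix games of exponential size. The difficulty is that a query game cannot store Eve's action. Instead, she records each bit of it by looking at one of two secret passwords.

**Lemma 9.** *Let a Boolean circuit compute a function $g(a,b)\in\{0,\pm\frac12,\pm1\}$ of two bit strings. In polynomial time one can construct a query game $Q$ with*

$$\mathrm{val}_{\rm rnd}(Q)=\max_\mu\min_b\ \mathbb E_{a\sim\mu}\,g(a,b).$$

*Proof.* Introduce a variable for each gate. For each of the five outputs $o$, let $\psi_o$ be a formula in conjunctive normal form stating that the gate values are correct and the output is $o$. The secret consists of $b$ and a *password* bit $p_\ell$ for each literal $\ell$ over the bits of $a$ and the gate variables.

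To *commit* to a variable, Eve picks one of its two literals $\ell$. Then $p_\ell$ is tested, and both outcomes lead to the same node. The game has four stages.

1. Eve commits to the bits of $a$.
2. The bits of $b$ are tested.
3. Eve commits to the gate variables.
4. Eve picks an output $o$. Then, for each clause of $\psi_o$, she picks a literal $\ell$ of that clause. If $\ell$ is over $b$, it is tested and must be true. Otherwise she announces a bit, $p_\ell$ is tested, and the two must agree.

Any failure in stage 4 gives payoff $-3$. If there is none, the payoff is $o$.

By drawing $a$ from $\mu$ and committing to the correct gate values, Eve earns $\mathbb E_{a\sim\mu}\,g(a,b)$.

Conversely, fix a strategy of Eve and draw the passwords uniformly. The distribution $\mu$ of her commitment $a$ does not depend on $b$. Condition on the history up to her choice of $o$. If $o=g(a,b)$, she earns at most $g(a,b)$.

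Otherwise some clause of $\psi_o$ is false under $b$ and her commitments. To avoid failure, she must at some point announce a password that has not been tested yet. Her first such announcement is wrong with probability $1/2$. So she earns at most $(1-3)/2=-1\le g(a,b)$ in expectation.

Hence for every $b$, some choice of passwords holds her to at most $\mathbb E_{a\sim\mu}\,g(a,b)$. ∎

A *succinct process* has the $k$-bit strings as states. Each state has a level in $\{0,\dots,T\}$, where $1\le T<2^k$, and the initial state $s_0$ has level $0$. At a state $s$ of level less than $T$, a controller picks a bit $a$ and then a fair coin $c$ is tossed. The process moves to a state $\mathrm{next}(s,a,c)$ of the next level. Each state of level $T$ is accepting or rejecting. Levels, transitions and acceptance are given by circuits.

The following is a scaled-up form of the log-space verifier of [6]. We include a proof in Appendix B.

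**Lemma 10.** *Let $L\in\mathrm{EXPTIME}$. From a word $\omega$ one can compute, in polynomial time, a succinct process with the following property. If $\omega\in L$, some controller reaches an accepting state surely. If $\omega\notin L$, every controller does so with probability at most $1/2$.*

*Proof of the lower bound in Theorem 3.* Take the process of Lemma 10, and let $\mathrm{next}$ send every state of level $T$ back to $s_0$. We define a matrix game in which Eve picks a pair $(s,a)$ and Adam picks a state $s^*$. The payoff is $-1$ if $s$ is rejecting. Otherwise it is

$$\Pr_c[\mathrm{next}(s,a,c)=s^*]-[s=s^*].$$

Suppose $\omega\in L$, and take a controller that accepts surely. Let $\mu$ be the distribution of the pair $(s,a)$ at a uniformly random level of its run. Rejecting states have probability $0$, and one step of the process preserves the distribution of the state. So the expected payoff is $0$ against every $s^*$.

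Suppose $\omega\notin L$. Let $v(s)$ be the largest probability of acceptance from $s$, and put

$$\phi(s)=v(s)+\frac{T-\mathrm{level}(s)}{2(T+1)}\ \in\ [0,\tfrac32].$$

For every non-rejecting $s$ and every $a$,

$$\mathbb E_c\,\phi(\mathrm{next}(s,a,c))-\phi(s)\le-\frac1{2(T+1)}.$$

Below level $T$, this holds because $v(s)\ge\mathbb E_c\,v(\mathrm{next}(s,a,c))$. At an accepting state, it holds because $v(s)=1$ and $v(s_0)\le1/2$.

Let Adam draw $s^*$ with probability proportional to $\phi(s^*)$. Since $\sum_{s^*}\phi(s^*)\le\frac32\cdot2^k$ and $T+1\le 2^k$, every action of Eve earns at most $-4^{-k}/3$.

By Lemmas 8 and 9, we obtain an arena with $\mathrm{Reg}_{\rm rnd}(G)\le R$ if $\omega\in L$, and $\mathrm{Reg}_{\rm rnd}(G)\ge R+4^{-k}/3$ otherwise. Multiplying the weights by a number with polynomially many bits makes the gap larger than $\varepsilon$. ∎

## A Missing Proofs from Section 4

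### Proof of Lemma 8

We may assume that $m\ge1$, that every bit has a test, and that every node is reachable. After padding, all paths from the root to a leaf have the same length $h$. Let $U\ge1$ bound the absolute values of the payoffs, and let $N$ be one more than the number of tests. Put

$$J=\frac{U}{\lambda^{3h+1}},\qquad Z=\frac{J+2U}{\lambda^{3N-2}(1-\lambda)},\qquad R=\frac{\lambda Z}{1-\lambda^3},\qquad P=\frac{R+3J}{\lambda}.$$

These numbers have polynomially many bits. All weights not mentioned below are $0$, and $\bot$ is a vertex whose only outgoing edge is a self-loop.

**The main part.** The initial vertex $v_I$ belongs to Eve and has an edge to the root of $Q$. Choices belong to Eve, and each edge leaving a choice is subdivided into three. A leaf with payoff $o$ has an edge of weight $o/\lambda^{3h+1}$ to $\bot$.

Let $t$ be a test whose edges labelled $0$ and $1$ lead to $t_0$ and $t_1$. It is replaced by two *switches* $z_t^1,z_t^0$ of Adam and two vertices $\bar z_t^1,\bar z_t^0$ of Eve. The gadget is entered at $z_t^1$.

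| Vertex | Outgoing edges in the main part |
|---|---|
| $z_t^1$ | to $\bar z_t^1$ (*on*), or along a path of three edges to $t_0$ (*off*) |
| $\bar z_t^1$ | to $z_t^0$ |
| $z_t^0$ | to $\bar z_t^0$ (*on*), or to $t_1$ (*off*) |
| $\bar z_t^0$ | to $\bot$, with weight $J$ |

Each move of $Q$ takes three steps. A play that stays in the main part therefore earns exactly the payoff of a leaf, or earns at least $U$ through an edge of weight $J$.

For $c\in\{0,1\}$, let the *group* $\Gamma(i,c)$ consist of the switches $z_t^c$ for which $t$ tests bit $i$. By inspection of the gadget:

> $(*)$ If all switches of $\Gamma(i,c)$ are on, then within the main part each test $t$ of bit $i$ leads to $t_c$ or to an edge of weight $J$. If in addition all switches of $\Gamma(i,1-c)$ are off, it leads to $t_c$.

**Links.** A *link* from a vertex $x$ of Eve to a vertex $y$ consists of two new vertices $g^0,g^1$ of Adam, called *guards*. There is an edge from $x$ to each guard. Each guard has an edge of weight $Z$ to $y$ and an edge of weight $-P$ to $\bot$.

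Add a new cycle $e\to e'\to e''\to e$ whose last edge has weight $Z$. Order the switches in each group, and add the following links:

- from $v_I$ to the first switch of $\Gamma(1,0)$ and to the first switch of $\Gamma(1,1)$;
- from $\bar z$ to the next switch in the group of $z$, if there is one;
- from $\bar z$ to the first switches of both groups of bit $i+1$, if $z$ is last in a group of bit $i<m$;
- from $\bar z$ to $e$, if $z$ is last in a group of bit $m$.

An *audit* is a play from $v_I$ that crosses $N$ links, with just one on-edge between consecutive links, and then stays in the new cycle. For some $\xi$, it finds all switches of $\Gamma(1,\xi_1),\dots,\Gamma(m,\xi_m)$ on.

**Claim.** *An audit has value $R$, and every other play from $v_I$ has value at most $R-2U$. Every play that starts at the source of a link has value at most $R+J$.*

*Proof.* Call *paying* the edges from a guard to the target of its link, and the edge $(e'',e)$. All other nonzero weights are on edges into $\bot$ from other vertices, so they contribute at most $J$ to a play.

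A paying edge ends in a switch or in $e$, and no successor of a switch is a guard. So paying edges are taken at least three time units apart. From the source of a link, the first one is taken at time $1$ or later. They therefore contribute at most $Z\sum_{j\ge0}\lambda^{3j+1}=R$, and an audit attains this value.

Suppose a paying edge ends in a switch $z$, and the next one is taken exactly three time units later. Then the play moves from $z$ to $\bar z$ and on to a guard. So a play from $v_I$ whose $N$-th paying edge is taken at time $3N-2$ is an audit. In any other play from $v_I$, the paying edges contribute at most

$$R-Z\lambda^{3N-2}(1-\lambda)=R-J-2U. \qquad ∎$$

**From $Q$ to $G$.** Let $\sigma$ be a strategy in $Q$. Let $\sigma'$ simulate it in the main part and never take a link. Its value is always at least $-U$.

If $\tau$ allows no audit, then $B_\tau(v_I)\le R-2U$, so the regret of $\sigma'$ against $\tau$ is at most $R-U$.

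If $\tau$ allows an audit, then for some $\xi$ all switches of the groups $\Gamma(i,\xi_i)$ are on. By $(*)$, the play follows the play of $\sigma$ against $\xi$, unless it earns at least $U$. So the regret against $\tau$ is at most $R-u(\sigma,\xi)$.

Since $u(\sigma,\xi)\le U$, the two cases give

$$\mathrm{reg}(\sigma')\le R-\min_\xi u(\sigma,\xi).$$

**From $G$ to $Q$.** Let $\sigma'$ be a strategy in $G$. Each history of $Q$ corresponds to a unique history in the main part. Define $\sigma$ by copying the choices of $\sigma'$ at these histories.

For a secret $\xi$ and $c\in\{0,1\}$, let $\tau_{\xi,c}$ turn on exactly the switches of the groups $\Gamma(i,\xi_i)$. Let it send every guard $g^c$ to its target and every guard $g^{1-c}$ to $\bot$. This strategy allows an audit, so its best-response value is $R$.

Draw $c$ uniformly. By $(*)$, the play of $\sigma'$ against $\tau_{\xi,c}$ follows the play of $\sigma$ against $\xi$ until Eve first enters a guard. If she never does, she earns the payoff of the leaf.

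Suppose she enters a guard at time $j$. Then $j\le3h+1$, and she has earned nothing so far. The history is independent of $c$, so the guard sends her to $\bot$ with probability $1/2$. By the claim, her conditional expected value is at most

$$\tfrac12\lambda^j(R+J-\lambda P)=-\lambda^jJ\le-U.$$

This is no more than any payoff of $Q$. Hence the average of $\mathrm{Val}(\sigma',\tau_{\xi,c})$ over $c$ is at most $u(\sigma,\xi)$, and

$$\mathrm{reg}(\sigma')\ge R-\min_\xi u(\sigma,\xi).$$

Both translations map pure strategies to pure strategies, which proves both equalities. ∎

## B Missing Proofs from Section 5

### Proof of Lemma 10

Take a deterministic one-tape machine for $L$. For some $n$ polynomial in $|\omega|$, it can be run for $2^n$ steps on a cyclic tape of $2^n$ cells. We may assume that it then leaves a fixed symbol $\mathit{acc}$ in cell $0$ if and only if $\omega\in L$. The head position and the control state are encoded in the cell contents.

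Identify cell contents with elements of a field $\mathbb F$ of characteristic $2$, with the blank as $0$. The field has size $2^{O(n)}$, and can be constructed in polynomial time. The next content of a cell is a polynomial $F$ of constant degree in the contents of the cell and its two neighbours.

Let $C_t:\mathbb F^n\to\mathbb F$ be the multilinear extension of the tape at time $t$. Only polynomially many cells are initially nonzero, so $C_0$ can be evaluated in polynomial time.

Let $\mathrm{eq}(z,x)$ and $S(y,x)$ be the multilinear extensions of the relations $z=x$ and $x=y+1 \bmod 2^n$. Both can be evaluated in polynomial time, since $S$ is a sum of $n+1$ products, one for each length of the carry. Then

$$C_{t+1}(z)=\sum_{x,y,y'\in\{0,1\}^n}\mathrm{eq}(z,x)\,S(y,x)\,S(x,y')\,F\big(C_t(y),C_t(x),C_t(y')\big),$$

because both sides are multilinear in $z$ and agree on $\{0,1\}^n$. The summand has constant degree in each of the $3n$ summation variables.

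We use the sum-check protocol [10]. For a polynomial in $\nu$ variables of degree at most $d$ in each, this public-coin protocol turns a claim about its sum over the Boolean cube into a claim about its value at one point. The prover can keep a true claim true. A false claim is rejected or stays false, except with probability $\nu d/|\mathbb F|$.

The verifier starts with the claim $C_{2^n}(0)=\mathit{acc}$. It turns a claim about $C_{t+1}(z)$ into a claim about $C_t$ as follows.

1. It runs the sum-check protocol and obtains a claimed value for the summand at a point $(x,y,y')\in\mathbb F^{3n}$.
2. Let $\gamma:\mathbb F\to\mathbb F^n$ be the curve of degree at most $2$ that passes through $x,y,y'$ at three fixed parameters. The prover sends a univariate polynomial $H$ of degree at most $2n$, claimed to equal $C_t\circ\gamma$. The verifier checks the claimed value of the summand, using $H$ to obtain the three values of $C_t$.
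3. It draws $\theta\in\mathbb F$ uniformly and continues with the claim $C_t(\gamma(\theta))=H(\theta)$.

It checks the final claim, about $C_0$, directly.

If $\omega\in L$, the honest prover is always accepted. Suppose $\omega\notin L$. If the claim entering step 2 is false and the check passes, then $H\ne C_t\circ\gamma$, and these polynomials agree on at most $2n$ points. So each stage turns a false claim into a true one with probability $O(n)/|\mathbb F|$. For a large enough field of size $2^{O(n)}$, the total over all $2^n$ stages is at most $1/2$.

Between stages the verifier stores only $t$ and the current claim. Within a stage it stores polynomially many more bits. Let the controller supply the prover's messages one bit at a time, and let the coins supply the verifier's random bits, ignoring whichever is not needed at a given step. Pad all runs to the same length $T=2^j-1$, and include a $j$-bit step counter in the state as its level. This is the required succinct process. ∎
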